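# Label Embeddings at the Welch Bound for Classification in Large Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each input has at most $s$ relevant labels out of $K$. Guo et al. proved that a linear classifier on $d=O(s^2\log K)$ embedding dimensions can be perfectly accurate, with label embeddings whose pairwise inner products are at most about $2\sqrt{\log K/d}$. Later work reached the optimal margin in dimension $O(s\log K)$, but did not improve the inner products. We remove their logarithmic factor. For $K\le s^{2-\eta}$, we obtain dimension $O(s\log K)$, a margin within a factor $1+\varepsilon$ of optimal, and inner products of absolute value at most $(1+\varepsilon)/\sqrt d$. For $K\gg d$ this matches the Welch bound, including its constant. For any $K$ polynomial in $s$, we obtain the same dimension and margin with inner products $O(1/\sqrt d)$. The construction applies $O(\log K)$ random sign flips to each vector of an algebraic code.

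## 1 Introduction

We consider multi-label classifiers that map an input $\mathbf x$ to an embedding $\phi(\mathbf x)\in\mathbb R^d$ and give label $y$ the score $\phi(\mathbf x)^\top\mathbf v_y$, where $\mathbf v_y$ is a unit vector. Three quantities describe the geometry of such a model. The first is the dimension $d$. The second is the norm of $\phi(\mathbf x)$ needed for a fixed gap between relevant and irrelevant scores, which is inversely proportional to the margin. The third is the *coherence* $\mu=\max_{y\ne y'}|\mathbf v_y^\top\mathbf v_{y'}|$.

The main theorem of Guo et al. [1] bounds all three, and its near-orthogonality guarantee motivates their use of spread-out regularization. Bangachev et al. [2] have since determined the optimal margin and the order of the dimension needed to reach it. Both works use random embeddings, whose coherence exceeds the Welch lower bound [3] by a factor of order $\sqrt{\log K}$. Algebraic codes avoid this factor, but coherence alone certifies accuracy only for $s=O(\sqrt d)$. In this paper we show that the three quantities can be optimal together.

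**Contributions.**

1. We construct perfectly accurate classifiers with coherence $O(1/\sqrt d)$ for label sets of size up to $\Omega(d/\log K)$, whenever $K$ is polynomial in $d$.
2. For $s^{1+\eta}\le K\le s^{2-\eta}$, the dimension has optimal order. The coherence and the input norm are each within a factor $1+\varepsilon+o(1)$ of optimal.
3. We prove a general theorem on blockwise sign flips. For suitable codes of coherence $\kappa$, these flips preserve the coherence bound and raise the guaranteed label-set size from order $1/\kappa$ to order $1/(\kappa^2\log K)$.

### 1.1 Related Work

The closest results fall into three groups.

**Dimension and margin.** Dimension $2s+1$ suffices if the margin may be arbitrarily small [4]. Weller et al. [5] gave a packing lower bound in terms of the margin. Bangachev et al. [2] retain a $1-\varepsilon$ fraction of the optimal margin in dimension $O_\varepsilon(s\log K)$, and prove that $\Omega(s\log(K/s))$ dimensions are necessary. As they observe, a margin of the right order also follows from Candès and Tao [6].

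**Algebraic frames.** Kerdock codes give coherence $1/\sqrt d$ [7, 8], and graphs of bounded-degree polynomials give $O(1/\sqrt d)$ [9]. We start from these two families. Such codes can handle *most* large supports [10]. However, even a frame meeting the Welch bound may contain $O(\sqrt d)$ linearly dependent vectors [11]. Explicit restricted isometries beyond the square-root barrier were first found in [12] and now reach sparsity $d^{2/3-o(1)}$ [13]. Our construction is randomized, and we do not claim a restricted isometry.

**Random signs.** Bajwa, Calderbank and Mixon [14] flip whole vectors to reduce average coherence while preserving worst-case coherence. Kane and Nelson [15] put random signs on a code to obtain sparse Johnson–Lindenstrauss maps. These are the nearest precedents for our randomization. Our last step, which absorbs a small residual, is a dual form of the exceptional-set iteration in [6].

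## 2 Discussion on Nearly Orthogonal Label Embeddings

We use the setting of [1]. Each input $\mathbf x\in\mathcal X$ has a set $L_{\mathbf x}\subseteq[K]$ of relevant labels with $|L_{\mathbf x}|\le s$, where $K\ge2$ and $1\le s\le K$. The matrix $\mathbf V\in\mathbb R^{d\times K}$ has columns $\mathbf v_y$. Logarithms are natural.

### 2.1 Limits of the Existing Constructions

For a sample $\mathcal S\subseteq\mathcal X$, Theorem 2.1 of [1] gives relevant scores at least $2/3$ and irrelevant scores at most $1/3$, with

$$d=O(\min\{s\log(K|\mathcal S|),\,s^2\log K\}),\qquad \mathbf v_y^\top\mathbf v_{y'}\le\sqrt{\tfrac{2\log(4K^2)}{d}},\qquad \|\phi(\mathbf x)\|_2=O\big(s(\tfrac{\log K}{d})^{1/4}\big).$$

A better analysis of that construction cannot remove the logarithm from the middle bound. For $K$ polynomial in $d$, a random sign matrix has coherence $(2+o(1))\sqrt{\log K/d}$ [16].

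One could concatenate a random embedding, given a fraction $\theta$ of the squared length, with an algebraic one. The resulting coherence bound is $O(1/\sqrt d)$ only for $\theta=O(1/\sqrt{\log K})$. The norm bound then becomes $\sqrt s\,(\log K)^{1/4}$, which loses the optimal margin.

### 2.2 Existence of Perfect Accuracy Classifiers at the Welch Bound

Our main result shows that no such loss is necessary. All proofs are in the supplementary material.

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$, $\eta>0$ and an integer $r\ge1$. Implied constants depend only on these. For every $s$ and $K$, and each row of the table*

| Case | Dimension $d$ | Coherence bound $\mu_0$ |
|---|---|---|
| (A) | $O(s\log K+K^{1/2+\eta})$ | $(1+\varepsilon)/\sqrt d$ |
| (B) | $O(s\log K+K^{1/r})$ | $2r/\sqrt d$ |
| (C) | $O(s\log K)$ | $\sqrt{2\log(4K^2)/d}$ |

*there exist $\phi:\mathcal X\to\mathbb R^d$ and $\mathbf V\in\mathbb R^{d\times K}$ such that:*

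1. *The dimension $d$ is as in the table.*
2. *Every $\mathbf v_y$ has unit norm.*
3. *$\phi(\mathbf x)^\top\mathbf v_y\ge\frac23$ for all $\mathbf x\in\mathcal X$ and $y\in L_{\mathbf x}$.*
4. *$\phi(\mathbf x)^\top\mathbf v_y\le\frac13$ for all $\mathbf x\in\mathcal X$ and $y\notin L_{\mathbf x}$.*
5. *$|\mathbf v_y^\top\mathbf v_{y'}|\le\mu_0$ for all $y\ne y'$.*
6. *$\|\phi(\mathbf x)\|_2\le\sqrt s$ for all $\mathbf x\in\mathcal X$. In cases (A) and (B), if $d\le(\varepsilon/40)^4s^2$, then $\|\phi(\mathbf x)\|_2\le(1+\varepsilon)\sqrt s/3$.*

Cases (A) and (B) are the new results. With a suitable choice of $\eta$, case (A) has $d=O(s\log K)$ whenever $K\le s^{c}$ for a fixed $c<2$. Case (B) has this dimension whenever $K\le s^r$. In both regimes the sharper bound in item 6 applies for all large $s$.

Case (C) is essentially known [2, 6]. It follows from the same argument, and we include it so that the statement implies the theorem of [1] for all parameters.

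The next proposition collects the matching lower bounds, which are known or follow by standard methods.

**Proposition 2.2.** *Let $\mathbf V\in\mathbb R^{d\times K}$ have unit columns and coherence $\mu$.*

1. *For every integer $k\ge1$, $\mu^{2k}\ge\binom{d+k-1}{k}^{-1}-\frac1K$.*
2. *$\max_{y\ne y'}\mathbf v_y^\top\mathbf v_{y'}\ge\frac1{\sqrt d}-\frac{4d}{K}$.*

*Suppose also that $K\ge3s$, that every $s$-element set occurs as some $L_{\mathbf x}$, and that items 3 and 4 of Theorem 2.1 hold.*

3. *Some $\mathbf x$ has $\|\phi(\mathbf x)\|_2\ge(1-s/K)\sqrt s/3$.*
4. *If $\|\phi(\mathbf x)\|_2\le\sqrt s$ for all $\mathbf x$, then $d=\Omega(s\log(K/s))$.*

Part 1 with $k=1$, together with parts 3 and 4, gives the optimality claimed in the introduction. Part 2 shows that for $K\gg d^{3/2}$, the constant in case (A) is sharp even for the one-sided inner-product condition of [1].

Part 1 also explains the powers of $K$ in the table. If $\mu\le\lambda/\sqrt d$ and $k!>\lambda^{2k}$, then $K=O(d^k)$ as $d\to\infty$. So coherence $O(1/\sqrt d)$ is possible only when $K$ is polynomial in $d$. Taking $k=2$ shows that the exponent $1/2$ in case (A) cannot be lowered for small $\varepsilon$.

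## 3 Constructing the Label Embeddings

We look for codes that can be randomized without raising their coherence.

### 3.1 Balanced Frames

Let $\mathbf W\in\mathbb R^{n\times K}$ have columns $\mathbf w_y$, and partition the $n$ coordinates into $D$ blocks. Write $\mathbf w_y^b$ for $\mathbf w_y$ with the coordinates outside block $b$ set to zero. We call $\mathbf W$ *balanced* if $\|\mathbf w_y^b\|_2^2=1/D$ for all $y$ and $b$. Define

$$G_b(y,y')=\langle\mathbf w_y^b,\mathbf w_{y'}^b\rangle,\qquad \kappa_1=\max_{y\ne y'}\sum_b|G_b(y,y')|,\qquad \kappa_2=\max_{y\ne y'}\Big(\sum_bG_b(y,y')^2\Big)^{1/2}.$$

Then $\kappa_2\le\kappa_1$. Merging the blocks into groups of equal size preserves balance and does not increase $\kappa_1$.

For $\sigma\in\{\pm1\}^{K\times D}$, let $\mathbf W^\sigma$ have columns $\mathbf w_y^\sigma=\sum_b\sigma_{yb}\mathbf w_y^b$. For *every* $\sigma$, these are unit vectors with coherence at most $\kappa_1$.

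### 3.2 Blockwise Sign Flips

**Theorem 3.1.** *Let $0<\alpha\le1/8$ and $\kappa>0$. Let $\mathbf W$ be balanced with $D$ blocks and $\kappa_2\le\kappa$, where*

$$D\ge4\alpha^{-4}\log(4K),\qquad 2\kappa\sqrt{sD}\le\alpha.\tag{1}$$

*With probability at least $14/15$ over uniform $\sigma$, every $L\subseteq[K]$ with $|L|\le s$ has a vector $\mathbf u_L\in\mathbb R^n$ satisfying*

$$\|\mathbf u_L\|_2\le(1+4\alpha)\sqrt{|L|},\qquad \big|\mathbf u_L^\top\mathbf w_y^\sigma-\mathbb I[y\in L]\big|\le2\alpha\quad\text{for all }y\in[K].$$

For a fixed label set, at least half of all sign patterns cause little interference. The failure probability is far too large for a union bound over label sets. Instead, we show that the actual signs on every label set are *close in Hamming distance* to a pattern with little interference. We build a test vector from that nearby pattern and then correct for the few changed signs.

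### 3.3 Two Algebraic Frames

**Lemma 3.2.** *Let $Q\ge2$ be a power of two.*

1. *For odd $m$, there is a balanced frame with $n=Q^{m+1}$ coordinates, $Q$ blocks, $Q^{2m}$ columns and $\kappa_1=1/\sqrt n$.*
2. *For $r\ge1$, there is a balanced frame with $n=Q^2$ coordinates, $Q$ blocks, $Q^{2r}$ columns and $\kappa_1\le(2r-1)/\sqrt n$.*

The first frame uses Kerdock quadratic forms over $\mathbb F_Q$. Any two of its columns are orthogonal in all blocks but at most one, so sign flips leave every absolute inner product unchanged. The second frame is DeVore's [9].

To construct $\mathbf V$, we merge the blocks into $D=O(\log K)$ groups, flip signs at random, and append one small constant coordinate that serves as a bias.

## 4 Comparison with Previous Work

Table 1 compares guarantees that hold for all inputs.

| Construction | Dimension | Inner products | Input norm |
|---|---|---|---|
| Guo et al. [1] | $O(s^2\log K)$ | $O(\sqrt{\log K/d})$ | $O(\sqrt s)$ |
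| Algebraic codes, using coherence alone | $O(s^2)$ | $O(1/\sqrt d)$ | $O(\sqrt s)$ |
| Random embeddings [2, 6] | $O(s\log K)$ | $O(\sqrt{\log K/d})$ | $O(\sqrt s)$ |
| Theorem 2.1(B) | $O(s\log K)$ | $2r/\sqrt d$ | $(1+\varepsilon)\sqrt s/3$ |
| Theorem 2.1(A), for $K\le s^{c}$, $c<2$ | $O(s\log K)$ | $(1+\varepsilon)/\sqrt d$ | $(1+\varepsilon)\sqrt s/3$ |

Table 1: Guarantees for $K\le s^r$ and large $s$. The construction of [2] also attains the optimal margin up to a factor $1-\varepsilon$.

**Model size.** In cases (A) and (B), a label embedding is determined by its index and $O(\log K)$ stored signs. A random sign matrix stores $d$ signs per label.

**Limitations.** The constants are large, and the term $s\log K$ carries a factor of order $\varepsilon^{-6}$. The signs are chosen at random. As in [2], $\phi(\mathbf x)$ solves a convex feasibility problem, whereas in [1] it is a sum of label embeddings. When $K$ is superpolynomial in $s$ and the dimension must be $O(s\log K)$, we claim only the known case (C).

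## 5 Conclusions

When the number of labels is polynomial in the dimension, perfect accuracy with near-optimal margin is compatible with coherence of the smallest possible order. For $d\ll K\le d^{2-\eta}$, it is compatible with the optimal leading constant. Two questions remain open here: whether the signs can be chosen deterministically in polynomial time, and what coherence is optimal for superpolynomially many labels.

---

# Supplementary Material

## A Existence of Perfect Accuracy Classifiers at the Welch Bound

We use the bounded differences inequality [17]. Let $f$ be a function of independent variables that changes by at most $c_i$ when variable $i$ changes. Then for $\lambda>0$, each of the events $f\ge\mathbb Ef+\lambda$ and $f\le\mathbb Ef-\lambda$ has probability at most $\exp(-2\lambda^2/\sum_ic_i^2)$.

### A.1 Proof of Theorem 3.1

**Step 1: at least half of all patterns are quiet.** Fix $T\subseteq[K]$ of size $t$, where $1\le t\le s$. For $\xi\in\{\pm1\}^{T\times[D]}$ and $y\in[K]$, define

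$$\mathbf u_\xi=\sum_{y'\in T}\sum_b\xi_{y'b}\mathbf w_{y'}^b,\qquad I_y(\xi)=\sum_b\Big|\sum_{y'\in T\setminus\{y\}}\xi_{y'b}G_b(y,y')\Big|.$$

Call $\xi$ *quiet* if $I_y(\xi)\le2\kappa\sqrt{tD}$ for all $y\in[K]$. The set of quiet patterns depends on $\mathbf W$ and $T$, but not on $\sigma$.

For uniform $\xi$, two applications of Cauchy–Schwarz give

$$\mathbb EI_y\le\sum_b\Big(\sum_{y'\in T\setminus\{y\}}G_b(y,y')^2\Big)^{1/2}\le\kappa\sqrt{tD}.$$

Changing $\xi_{y'b}$ with $y'\ne y$ changes $I_y$ by at most $2|G_b(y,y')|$. The squares of these bounds sum to at most $4t\kappa^2$. Hence

$$\Pr[I_y>2\kappa\sqrt{tD}]\le e^{-D/2}\le\frac1{2K}.$$

By a union bound over $y$, at least half of all patterns are quiet.

Distinct blocks are orthogonal. So for quiet $\xi$, any label $y$ and *any* signs $\theta_1,\dots,\theta_D$,

$$\Big\langle\mathbf u_\xi,\sum_b\theta_b\mathbf w_y^b\Big\rangle=e+\begin{cases}\frac1D\sum_b\theta_b\xi_{yb},&y\in T,\\0,&y\notin T,\end{cases}\qquad\text{where } |e|\le2\kappa\sqrt{tD}.\tag{2}$$

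Take $\theta_b=\xi_{yb}$ and sum over $y\in T$. By (1), this gives

$$\|\mathbf u_\xi\|_2^2\le(1+\alpha)t.\tag{3}$$

**Step 2: the actual signs are always near a quiet pattern.** Put $N=tD$. Let $f$ be the Hamming distance from a uniform pattern to the quiet set. Then

$$\tfrac12\le\Pr[f=0]\le\exp(-2(\mathbb Ef)^2/N).$$

Thus $\mathbb Ef\le\sqrt N\le\alpha^2N/2$, where the last inequality uses $N\ge4\alpha^{-4}$. It follows that

$$\Pr[f>\alpha^2N]\le e^{-\alpha^4N/2}\le(4K)^{-2t}.$$

For each $\mathbf a\in\{\pm1\}^T$, the pattern $(a_y\sigma_{yb})_{y\in T,\,b\in[D]}$ is uniform. There are at most $(2K)^t$ pairs $(T,\mathbf a)$ with $|T|=t$, and $\sum_{t\ge1}(8K)^{-t}\le1/15$. So with probability at least $14/15$, every such pattern with $1\le t\le s$ is within distance $\alpha^2tD$ of a quiet one. Fix a $\sigma$ with this property.

**Step 3: absorbing the changed signs.** For $\mathbf z\in\mathbb R^K$, put

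$$M=\max_{1\le|T|\le s}\frac{\|\mathbf z_T\|_1}{\sqrt{|T|}}.$$

We first claim that for $\rho\in[0,1]^K$ and real $h\in[0,s]$,

$$\sum_y\rho_y\le h\quad\Longrightarrow\quad\sum_y\rho_y|z_y|\le M\sqrt h.\tag{4}$$

Let $\psi(j)$ be the sum of the $j$ largest values of $|z_y|$, interpolated linearly between integers. The weighted sum in (4) is at most $\psi(h)$. We have $\psi(j)\le M\sqrt j$ for $j=0,\dots,s$, and concavity of the square root gives $\psi(h)\le M\sqrt h$. This proves (4).

Now let $T$ attain $M$, put $t=|T|$, and choose signs $a_y$ with $a_yz_y=|z_y|$ on $T$. Let $\xi$ be a quiet pattern supplied by Step 2. For $y\in T$, let $\rho_y$ be the fraction of blocks with $\xi_{yb}\ne a_y\sigma_{yb}$. Set $\rho_y=0$ outside $T$. Then

$$\sum_y\rho_y\le\alpha^2t,\qquad \frac1D\sum_b\sigma_{yb}\xi_{yb}=a_y(1-2\rho_y)\quad(y\in T).$$

Apply (2) with $\theta_b=\sigma_{yb}$, multiply by $z_y$, and sum over all labels. Using (4),

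$$\langle\mathbf u_\xi,\mathbf W^\sigma\mathbf z\rangle\ge M\sqrt t-2\alpha M\sqrt t-2\kappa\sqrt{tD}\,\|\mathbf z\|_1.$$

Bounding the left side with (3) and dividing by $\sqrt t$ gives

$$(1-2\alpha)M\le\sqrt{1+\alpha}\,\|\mathbf W^\sigma\mathbf z\|_2+2\kappa\sqrt D\,\|\mathbf z\|_1.$$

For $\alpha\le1/8$ we have $\sqrt{1+\alpha}/(1-2\alpha)\le1+4\alpha$ and $1/(1-2\alpha)\le2$. Also $\|\mathbf z_L\|_1\le M\sqrt{|L|}$ when $|L|\le s$. By (1), for all such $L$ and all $\mathbf z$,

$$\|\mathbf z_L\|_1\le(1+4\alpha)\sqrt{|L|}\,\|\mathbf W^\sigma\mathbf z\|_2+2\alpha\|\mathbf z\|_1.\tag{5}$$

**Step 4: duality.** The right side of (5) is the support function of the compact convex set

$$\big\{(\mathbf W^\sigma)^\top\mathbf u+\mathbf e:\ \|\mathbf u\|_2\le(1+4\alpha)\sqrt{|L|},\ \|\mathbf e\|_\infty\le2\alpha\big\}.$$

By (5), it is at least $\langle\mathbf 1_L,\mathbf z\rangle$ for every $\mathbf z$. The separation theorem therefore places $\mathbf 1_L$ in this set, which gives $\mathbf u_L$. ∎

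### A.2 Proof of Lemma 3.2

**Part 1.** Let $F=\mathbb F_Q$ and $E=\mathbb F_{Q^m}$. Let $\operatorname{tr}:E\to F$ be the trace, and let $\chi:F\to\{\pm1\}$ be a nontrivial additive character. Put

$$P(x)=\sum_{i=1}^{(m-1)/2}\operatorname{tr}(x^{1+Q^i}).$$

Since $\operatorname{tr}(x^{Q^i}h)=\operatorname{tr}(xh^{Q^{m-i}})$ and the characteristic is two,

$$P(x+h)+P(x)+P(h)=\sum_{i=1}^{m-1}\operatorname{tr}(xh^{Q^i})=\operatorname{tr}(x)\operatorname{tr}(h)+\operatorname{tr}(xh).\tag{6}$$

Index the coordinates by $(x,b)\in E\times F$, the blocks by $b$, and the columns by $(a,c)\in E^2$. Define

$$\mathbf w_{a,c}(x,b)=n^{-1/2}\,\chi\big(P(ax)+b\operatorname{tr}(ax)+\operatorname{tr}(cx)\big).$$

All entries have the same magnitude, so the frame is balanced. For distinct columns $(a,c)$ and $(a',c')$, the inner product in block $b$ is $S_b/n$, where

$$S_b=\sum_{x\in E}\chi(g_b(x)),\qquad g_b(x)=P(ax)+P(a'x)+b\operatorname{tr}((a+a')x)+\operatorname{tr}((c+c')x).$$

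If $a=a'$, then $g_b$ is a nonzero $F$-linear form, so $S_b=0$ for every $b$.

Suppose $a\ne a'$. By (6), the form $B(x,h)=g_b(x+h)+g_b(x)+g_b(h)$ does not depend on $b$ and equals

$$B(x,h)=\operatorname{tr}\Big(x\big[a\operatorname{tr}(ah)+a'\operatorname{tr}(a'h)+(a+a')^2h\big]\Big).$$

Its radical $R$ consists of those $h$ for which the bracket vanishes. Since $B$ is an alternating $F$-bilinear form in odd dimension, $R\ne0$.

We claim that $\ell(h)=\operatorname{tr}((a+a')h)$ is injective on $R$. Suppose $h\in R$ and $\ell(h)=0$. Then $\operatorname{tr}(ah)$ and $\operatorname{tr}(a'h)$ have a common value $\lambda\in F$. The vanishing of the bracket gives $(a+a')h=\lambda$. Taking traces gives $0=m\lambda=\lambda$, so $h=0$. Hence $\ell:R\to F$ is an isomorphism and $|R|=Q$.

Next,

$$S_b^2=\sum_{h\in E}\chi(g_b(h))\sum_{x\in E}\chi(B(x,h))=Q^m\sum_{h\in R}\chi(g_b(h)).$$

On $R$, the function $\chi\circ g_b$ is an additive character. For $b\ne b'$, the quotient of the two characters is $h\mapsto\chi((b+b')\ell(h))$, which is nontrivial. These $Q$ characters of $R$ are therefore distinct, so exactly one is trivial. That block has $|S_b|=\sqrt{Q^{m+1}}=\sqrt n$, and all other blocks have $S_b=0$. Thus $\kappa_1=1/\sqrt n$.

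**Part 2.** Index the coordinates by $(b,x)\in\mathbb F_Q^2$ and the blocks by $b$. For each polynomial $f$ over $\mathbb F_Q$ of degree less than $2r$, put

$$\mathbf w_f=Q^{-1/2}\sum_b\mathbf e_{(b,f(b))}.$$

This frame is balanced. Distinct polynomials agree at no more than $2r-1$ points, so $\kappa_1\le(2r-1)/Q$. ∎

### A.3 Proof of Theorem 2.1

Put $\alpha=\varepsilon/40$. Let $D$ be the least power of two with $D\ge4\alpha^{-4}\log(4K)$, so that $D=O(\log K)$.

**The frame in case (A).** Fix an odd $m\ge1/(2\eta)$. Let $Q$ be the least power of two satisfying

$$Q\ge D,\qquad Q^{2m}\ge K,\qquad Q^{m+1}\ge4sD/\alpha^2.$$

Take $K$ columns of the first frame in Lemma 3.2. By minimality of $Q$,

$$n\le2^{m+1}\max\{D^{m+1},\,K^{1/2+\eta},\,4sD/\alpha^2\}=O(s\log K+K^{1/2+\eta}).$$

**The frame in case (B).** Let $Q$ be the least power of two satisfying

$$Q\ge D,\qquad Q^{2r}\ge K,\qquad Q^2\ge16r^2sD/\alpha^2.$$

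Take $K$ columns of the second frame. Then $n=Q^2=O(s\log K+K^{1/r})$.

**Label embeddings in cases (A) and (B).** Since $D$ divides $Q$, we can merge the blocks into $D$ equal groups. Condition (1) holds with $\kappa=1/\sqrt n$ in case (A) and $\kappa=(2r-1)/\sqrt n$ in case (B). Fix $\sigma$ as in the proof of Theorem 3.1, and set

$$\beta=\alpha/\sqrt n,\qquad d=n+1,\qquad \mathbf v_y=\big(\sqrt{1-\beta}\,\mathbf w_y^\sigma,\ \sqrt\beta\big).$$

These are unit vectors with coherence $\mu\le\kappa+\beta$. We have $\sqrt{d/n}\le1+\frac1{2n}$ and $n\ge\alpha^{-4}$. In case (A), this gives

$$\mu\sqrt d\le(1+\alpha)^2\le1+\varepsilon.$$

In case (B), we also have $n\ge16r$, so

$$\mu\sqrt d\le2r-1+\alpha+r/n\le2r.$$

This proves items 1, 2 and 5 in both cases.

**Label embeddings in case (C).** Let $d=n$ be the least multiple of $D$ with $n\ge16sD/\alpha^2$. Let $\mathbf W$ have independent uniform entries $\pm n^{-1/2}$, split into $D$ equal blocks.

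For a fixed pair $y\ne y'$, the variables $X_b=\sqrt{nD}\,G_b(y,y')$ are independent normalized Rademacher sums. They satisfy $\mathbb Ee^{X_b^2/4}\le\sqrt2$, so

$$\Pr\Big[\sum_bX_b^2>4D\Big]\le(\sqrt2/e)^D\le(4K)^{-2}.$$

Thus $\kappa_2\le2/\sqrt n$ except with probability at most $1/32$, and (1) holds with $\kappa=2/\sqrt n$.

Put $\mathbf V=\mathbf W^\sigma$ for an independent uniform $\sigma$. This is again a uniform sign matrix. By Hoeffding's inequality and a union bound, item 5 fails with probability at most $1/4$. Since $\frac1{32}+\frac14+\frac1{15}<1$, some outcome satisfies both item 5 and the conclusion of Theorem 3.1. In this case we set $\beta=0$ and omit the last coordinate below.

**Input embeddings.** Let $\mathbf u=\mathbf u_{L_{\mathbf x}}$ be given by Theorem 3.1. Define

$$\phi(\mathbf x)=\Big(\frac{2\,\mathbf u}{3(1-2\alpha)\sqrt{1-\beta}},\ 0\Big).\tag{7}$$

Relevant scores are at least $2/3$. Irrelevant scores are at most $\frac{4\alpha}{3(1-2\alpha)}\le\frac13$. Since $\beta\le\alpha\le1/40$,

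$$\|\phi(\mathbf x)\|_2\le\frac{2(1+4\alpha)}{3(1-2\alpha)\sqrt{1-\alpha}}\sqrt s\le\sqrt s.$$

In cases (A) and (B) with $d\le\alpha^4s^2$, we instead use

$$\phi(\mathbf x)=\Big(\frac{\lambda\mathbf u}{\sqrt{1-\beta}},\ \frac{\tau}{\sqrt\beta}\Big),\qquad \lambda=\frac1{3(1-4\alpha)},\qquad \tau=\frac13-2\alpha\lambda\in\Big[0,\frac13\Big].$$

Relevant scores are at least $\lambda(1-2\alpha)+\tau=2/3$. Irrelevant scores are at most $2\alpha\lambda+\tau=1/3$. Finally,

$$\|\phi(\mathbf x)\|_2^2\le\frac s9\left[\frac{(1+4\alpha)^2}{(1-4\alpha)^2(1-\alpha)}+\frac{\sqrt n}{\alpha s}\right]\le\frac s9\big(e^{18\alpha}+\alpha\big)\le\frac s9(1+25\alpha)\le\frac{(1+\varepsilon)s}{9}.$$

This proves items 3, 4 and 6. ∎

## B Optimality of the Bounds

*Proof of Proposition 2.2.* Let $m_j=K^{-2}\sum_{y,y'}(\mathbf v_y^\top\mathbf v_{y'})^j$.

**Part 1.** Welch's inequality [3] states that $m_{2k}\ge\binom{d+k-1}{k}^{-1}$. On the other hand, $m_{2k}\le1/K+\mu^{2k}$.

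**Part 2.** We use the polynomial method of [18]. Let $\gamma=1/\sqrt d$, and let $\nu$ be the largest inner product between distinct columns. We may assume $\nu\le\gamma$.

We have $m_1\ge0$ and $m_2\ge\gamma^2$. Contracting two indices of the tensor $K^{-1}\sum_y\mathbf v_y^{\otimes3}$ gives $K^{-1}\sum_y\mathbf v_y$. These two objects have squared norms $m_3$ and $m_1$, so Cauchy–Schwarz yields $m_3\ge\gamma^2m_1$.

The polynomial $(x-\nu)(x+\gamma)^2$ is nonpositive at every off-diagonal inner product and is at most $8$ at $x=1$. Averaging over all pairs gives

$$\frac8K\ge m_3+(2\gamma-\nu)m_2+(\gamma^2-2\nu\gamma)m_1-\nu\gamma^2\ge2\gamma^2(\gamma-\nu).$$

Hence $\nu\ge\gamma-4d/K$.

**Part 3.** This is the margin bound of [2] in our normalization. For a uniform $s$-element set $L$, put

$$\mathbf z=\frac{\mathbf 1_L}{s}-\frac{\mathbf 1_{[K]\setminus L}}{K-s}.$$

Its coordinates are exchangeable and sum to zero, and $\|\mathbf z\|_2^2=K/(s(K-s))$. Therefore

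$$\mathbb E\,\mathbf z\mathbf z^\top=\frac{\|\mathbf z\|_2^2}{K-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{K}\Big),\qquad \mathbb E\|\mathbf V\mathbf z\|_2^2\le\frac{K^2}{s(K-s)(K-1)}\le\frac1{s(1-s/K)^2}.$$

Choose an $L$ for which $\|\mathbf V\mathbf z\|_2^2$ is at most its mean, and an input with $L_{\mathbf x}=L$. Then $\phi(\mathbf x)^\top\mathbf V\mathbf z\ge1/3$, and Cauchy–Schwarz gives the claim.

**Part 4.** Theorem 1.5 of [2] states the following for $K\ge3s$. If unit input and label vectors in $\mathbb R^{d'}$ realize every $s$-element set, with relevant scores at least $\gamma>0$ and irrelevant scores at most $-\gamma$, then

$$d'=\Omega\left(\frac{s\log(K/s)}{\log(1+2/(\gamma\sqrt s))}\right).$$

Apply it to the label vectors $(\mathbf v_y,1,0)/\sqrt2$ and the input vectors $(\phi(\mathbf x),-\frac12,p_{\mathbf x})/\sqrt{s+1/4}$, where $p_{\mathbf x}$ is chosen to give unit norm. Here $d'=d+2$ and $\gamma\ge1/(10\sqrt s)$. ∎

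## C Exactly Equiangular Label Embeddings

At a constant cost in the input norm, all pairs of labels can be given the same absolute inner product.

**Theorem C.1.** *In case (A), items 1–5 of Theorem 2.1 and the bound $\|\phi(\mathbf x)\|_2\le\sqrt s$ can be achieved with $|\mathbf v_y^\top\mathbf v_{y'}|$ equal for all pairs $y\ne y'$.*

*Proof.* Take $\mathbf W^\sigma$ from case (A). By Appendix A.2, its distinct columns $(a,c)$ and $(a',c')$ have inner product $0$ if $a=a'$, and $\pm1/\sqrt n$ otherwise. We apply the extension behind de Caen's equiangular lines [19]. Put

$$\beta=\frac1{\sqrt n+1},\qquad \mathbf v_{a,c}=\big(\sqrt{1-\beta}\,\mathbf w_{a,c}^\sigma,\ \sqrt\beta\,\mathbf e_a\big)\in\mathbb R^n\oplus\mathbb R^{E}.$$

Since $(1-\beta)/\sqrt n=\beta$, every pair has absolute inner product $\beta$. The dimension is $d=n(1+1/Q)$, and $Q\ge\alpha^{-4}$, so $\beta\le(1+\varepsilon)/\sqrt d$. As $\beta\le\alpha$, the embedding (7), padded with zeros, gives the required scores and norm. ∎
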